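# An exact oscillation count for the singular functions of deconvolution problems with monotone frequency response

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Truncated SVD and Tikhonov regularization rely on the heuristic that singular functions oscillate more as the singular values decrease. We prove this on an interval for every nonzero, real, even, square integrable convolution kernel whose Fourier transform is nonincreasing on the positive axis. Total positivity is not needed. The analytic signal of the $k$-th singular function has no zeros in the interval and makes exactly $k-1$ net half-turns. Hence the function changes sign at least $k-1$ times, and this inequality can be strict. The same count holds for the band-limited interpolants of the singular vectors of a symmetric Toeplitz matrix whose symbol is bounded, nonnegative, nonconstant and nonincreasing on $(0,\pi)$. The entries themselves change sign at least $k-1$ times under a further condition on the tail of the symbol, which cannot simply be omitted.

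**AMS subject classification:** 65F22, 65R30, 45C05, 15B05.

**Keywords:** Ill-posed problems, singular value expansion, oscillation, analytic signal, Toeplitz matrices.

## 1. Introduction

We study the deconvolution problem

$$(Kf)(s)\equiv\int_{-1}^{1}\kappa(s-x)f(x)\,dx=g(s),\qquad -1\le s\le 1, \tag{1}$$

and its discrete counterpart with a symmetric Toeplitz matrix. Truncated SVD (TSVD) and Tikhonov regularization stabilize (1) by suppressing the components that belong to small singular values. This amounts to smoothing only if those components oscillate. Hansen's analysis of the two methods isolates this requirement as an unproved hypothesis [7, Heuristic 2.1], and points to totally positive matrices as a case where it holds. Some restriction is necessary, since every orthonormal basis, in every order, is the singular basis of some kernel.

There are two classical ways to obtain an oscillation theorem for (1). The first is total positivity [5]. By Schoenberg's theorem [11], an integrable convolution kernel can be totally positive on the line only if the reciprocal of its Fourier transform is an entire function of a special form. This excludes the Lorentzian, Voigt, diffraction and gravity surveying kernels. The second is a commuting differential operator or tridiagonal matrix, as for the ideal low-pass filter [13,14]. Such operators are exceptional [6].

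Outside these classes, Trench [15,16] proved simplicity of the eigenvalues and alternation of parity for Toeplitz matrices with monotone symbols. There are asymptotic formulas for the eigenvectors of large Toeplitz matrices with smooth symbols [1], and there are results on zeros for particular operators, such as the fractional Laplacian [17]. A Fourier argument in support of the heuristic is given in [8].

We show that the heuristic is a theorem as soon as the kernel damps higher frequencies at least as much as lower ones. The result holds for every index and every interval length, and the kernel need not be positive or smooth. In this generality the $k$-th singular function can have more than $k-1$ sign changes. The quantity that obeys Sturm's law exactly is the *phase* of its analytic signal [4].

The use of a phase to count sign changes is familiar from the Sturm–Hurwitz theorem, cf. [2], and our Lemma 3.2 is an identity of Rellich–Pohozaev type, cf. [10]. The new step is to show that a singular function and its Hilbert transform have no common zero in the interval.

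Section 2 defines the oscillation number. Sections 3 and 4 treat the integral equation and Toeplitz matrices, respectively. Section 5 gives applications, together with examples that show the limits of the results.

## 2. The symbol and the oscillation number

Functions on $I=[-1,1]$ are real unless otherwise stated, and are extended by zero. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(I)$, and $\hat g(\xi)=\int g(x)e^{-i\xi x}dx$. The Sobolev spaces $H^1$ and $H_0^1$ refer to $I$. Other intervals reduce to $I$ by translation and scaling.

**Assumption 2.1.** *The kernel $\kappa$ is the inverse Fourier transform of an even function $a\ge0$, called the symbol. On $(0,\infty)$ the symbol is nonincreasing and not identically zero, and $\int_0^1a+\int_1^\infty a^2<\infty$.*

This includes every nonzero real even $\kappa\in L^2(\mathbb R)$ whose transform is nonincreasing on $(0,\infty)$. Under Assumption 2.1 we have $\kappa\in L^2(-2,2)$ and

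$$(Kg,g)=\frac1{2\pi}\int_{\mathbb R}a(\xi)\,|\hat g(\xi)|^2\,d\xi. \tag{2}$$

Since $\hat g$ is entire, the compact operator $K$ is positive definite. Its singular values $\mu_1\ge\mu_2\ge\dots>0$ are therefore its eigenvalues, and its left and right singular functions coincide: $Kv_k=\mu_kv_k$.

A continuous function, or a vector, has *at least $m$ sign changes* if it takes nonzero values of alternating sign at $m+1$ increasing arguments.

**Definition 2.2.** *Let $Z=|Z|e^{i\varphi}$ be a continuous, zero-free complex function on an interval, with $\varphi$ continuous, and suppose that $\operatorname{Re}Z\neq0$ near both ends. Then there are integers $p,q$ such that $|\varphi-p\pi|<\pi/2$ near the left end and $|\varphi-q\pi|<\pi/2$ near the right end. The oscillation number of $Z$ is $\operatorname{osc}Z=q-p$.*

Thus $\operatorname{osc}Z$ counts net half-turns: it is the number of counterclockwise crossings of the imaginary axis minus the number of clockwise ones. The phase passes through every multiple of $\pi$ strictly between $p\pi$ and $q\pi$, so

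$$\operatorname{Re}Z\ \text{ has at least }\ |\operatorname{osc}Z|\ \text{ sign changes.} \tag{3}$$

The signs of $\operatorname{Re}Z$ at the two ends agree exactly when $\operatorname{osc}Z$ is even.

For $v\in H^1$, the *analytic signal* on $(-1,1)$ is $Z_v=v+i\mathcal Hv$, where

$$\pi\,\mathcal Hv(x)=\text{p.v.}\int_{-1}^1\frac{v(t)}{x-t}\,dt=v(x)\log\frac{1+x}{1-x}-\int_{-1}^1\frac{v(t)-v(x)}{t-x}\,dt. \tag{4}$$

Since $|v(t)-v(x)|\le\|v'\|\,|t-x|^{1/2}$, the map $v\mapsto Z_v$ is bounded from $H^1$ to $C(J)$ for each compact $J\subset(-1,1)$.

Suppose that $v(\pm1)\ne0$ and that $Z_v$ is zero-free. A small perturbation in $H^1$ preserves the sign of $v$ on fixed neighborhoods of $\pm1$, and changes $Z_v$ uniformly little elsewhere. Hence $\operatorname{osc}Z_v$ *is locally constant in $H^1$* at such a $v$.

## 3. The oscillation of the singular functions

We begin with the regularity that is needed. Integration by parts for smooth kernels, followed by approximation, gives

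$$(Kh)'(s)=(Kh')(s)+h(-1)\kappa(s+1)-h(1)\kappa(s-1),\qquad h\in H^1. \tag{5}$$

So the norm of any operator of the form (1), on $L^2$ or on $H^1$, is at most a constant times $\|\kappa\|_{L^2(-2,2)}$.

**Lemma 3.1.** *If $Kv=\mu v$ with $\mu>0$, then $v\in H^1$. If also $K^{(j)}v^{(j)}=\mu^{(j)}v^{(j)}$, where $\kappa^{(j)}\to\kappa$ in $L^2(-2,2)$, $\mu^{(j)}\to\mu$ and $v^{(j)}\to v$ in $L^2$, then $v^{(j)}\to v$ in $H^1$.*

*Proof.* Choose an operator $S$ of the form (1), with a smooth kernel, such that $K-S$ has norm less than $\mu/2$ on both spaces. Then $S$ is bounded from $L^2$ to $H^1$, and

$$v=\big(\mu-(K-S)\big)^{-1}Sv.$$

The inverse is given by the same Neumann series on both spaces, so $v\in H^1$. For large $j$ the corresponding formula holds for $v^{(j)}$ with the same $S$, and this gives the convergence. □

Let $d\nu=-da$, a positive measure on $(0,\infty)$, and put

$$D(g)=\frac1\pi\int_0^\infty t\,|\hat g(t)|^2\,d\nu(t)\ \ge 0.$$

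**Lemma 3.2.** *Let Assumption 2.1 hold. If $g\in L^2$, $x_0\in\mathbb R$ and $h=(x-x_0)g\in H^1$, then*

$$2\big((Kh)',g\big)=(Kg,g)-D(g). \tag{6}$$

*Proof.* First let $\kappa(x)=\sin(tx)/(\pi x)$. Its symbol is the indicator function of $(-t,t)$, so $\nu$ is a unit mass at $t$. Since $\kappa'$ is odd, symmetrization gives

$$2\big((Kh)',g\big)=2\iint\kappa'(s-x)(x-x_0)g(x)g(s)\,dx\,ds=-\iint(s-x)\kappa'(s-x)g(x)g(s)\,dx\,ds.$$

Now (6) follows from $-x\kappa'(x)=\kappa(x)-(t/\pi)\cos tx$.

In general, integrate this case against $d\nu(t)$ over $1/T<t\le T$. As $T\to\infty$, the resulting symbols increase to $a$ almost everywhere, so their kernels converge to $\kappa$ in $L^2(-2,2)$. The terms containing $K$ converge by (5), and the last term converges by monotone convergence. □

For a singular value $\mu$, define $Q(g)=(Kg,g)-\mu\|g\|^2$. Since $a$ decreases to zero, there is a $\xi_0\ge0$ such that $(a(\xi)-\mu)(\xi^2-\xi_0^2)\le0$, with strict inequality for large $|\xi|$. By (2), every nonzero $w\in H_0^1$ satisfies

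$$Q(w')-\xi_0^2\,Q(w)=\frac1{2\pi}\int_{\mathbb R}(a-\mu)(\xi^2-\xi_0^2)\,|\hat w|^2\,d\xi<0. \tag{7}$$

In particular, $Q(w')\ge0\ge Q(w)$ is impossible. Both parts of the next lemma follow from this observation.

**Lemma 3.3.** *Let Assumption 2.1 hold, and let $Kv=\mu v$ with $v\neq0$. Then*

1. *$v(\pm1)\ne0$, and $\mu$ is simple;*
2. *$Z_v$ has no zero in $(-1,1)$.*

*Proof.* Apply (6) with $g=v$ for two values of $x_0$, and subtract. This gives $((Kv)',v)=0$, that is, $v(1)^2=v(-1)^2$.

If these values vanish, then $v\in H_0^1$, and (5) gives $Kv'=\mu v'$. Thus $Q(v')=Q(v)=0$, contradicting (7). The functional $v\mapsto v(1)$ is therefore injective on the eigenspace, which proves part 1.

Suppose next that $Z_v(x_0)=0$. Then $v(x_0)=0$, so $g=v/(x-x_0)$ belongs to $L^2$ by Hardy's inequality. By (4), $\int g=0$. Hence

$$w(x)=\int_{-1}^xg(t)\,dt$$

is a nonzero element of $H_0^1$.

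We first apply (6) to $g$, for which $h=v$. Since $v^2=o(|x-x_0|)$ at $x_0$, integration by parts gives

$$2(v',g)=\int_{-1}^1\frac{(v^2)'}{x-x_0}\,dx=\|g\|^2+\frac{v(1)^2}{1-x_0}+\frac{v(-1)^2}{1+x_0}.$$

Inserting $(Kv)'=\mu v'$ in (6), we obtain

$$Q(w')=Q(g)=D(g)+\mu\left[\frac{v(1)^2}{1-x_0}+\frac{v(-1)^2}{1+x_0}\right]\ge0. \tag{8}$$

We then apply (6) to $w$. Now $h=(x-x_0)w\in H_0^1$ and $h'=w+v$, so (5) gives $(Kh)'=Kw+\mu v$. Also

$$2(v,w)=\int_{-1}^1(x-x_0)(w^2)'\,dx=-\|w\|^2.$$

Thus (6) reads $2(Kw,w)-\mu\|w\|^2=(Kw,w)-D(w)$, or

$$Q(w)=-D(w)\le0. \tag{9}$$

Eqs. (8) and (9) contradict (7). □

We can now prove the main result.

**Theorem 3.4.** *Let Assumption 2.1 hold. Then all singular values of $K$ are simple. For every $k\ge1$, the analytic signal of $v_k$ has no zero in $(-1,1)$, and*

$$\operatorname{osc}Z_{v_k}=k-1. \tag{10}$$

*Consequently $v_k$ has at least $k-1$ sign changes, and $v_k(-x)=(-1)^{k-1}v_k(x)$.*

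*Proof.* The symbols

$$a_\tau(\xi)=(1-\tau)a(\xi)+\frac{\tau}{1+\xi^2},\qquad0\le\tau\le1,$$

all satisfy Assumption 2.1, and their operators depend continuously on $\tau$. By Lemma 3.3 the $k$-th eigenvalue is always simple. Its normalized eigenfunction can therefore be chosen continuous in $\tau$ with values in $L^2$, and by Lemma 3.1 with values in $H^1$. By Lemma 3.3 its oscillation number is defined for every $\tau$. This number is locally constant, hence constant, and it suffices to compute it at $\tau=1$.

There $\kappa(x)=\frac12e^{-|x|}$, and $K$ is the inverse of $1-d^2/dx^2$ with boundary conditions $v'(\pm1)=\mp v(\pm1)$. Thus $-v_k''=\omega^2v_k$ for some $\omega>0$, and by Sturm's theorem $v_k$ has exactly $k-1$ zeros. If $x_0$ is one of them, then $v_k(x)=v_k'(x_0)\,\omega^{-1}\sin\omega(x-x_0)$. Therefore

$$\pi\,\mathcal Hv_k(x_0)=-\frac{v_k'(x_0)}{\omega}\Big[\operatorname{Si}\big(\omega(1-x_0)\big)+\operatorname{Si}\big(\omega(1+x_0)\big)\Big].$$

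The sine integral is positive on $(0,\infty)$, so $\mathcal Hv_k(x_0)$ and $v_k'(x_0)$ have opposite signs. All $k-1$ crossings of the imaginary axis are thus counterclockwise, which proves (10).

The bound on the sign changes follows from (3). Finally, $K$ commutes with reflection, so $v_k$ is even or odd, and (10) decides which. □

Thus the oscillation number increases by exactly one with each index, however closely the singular values cluster.

**Remark.** Theorem 3.4 also covers nonsymmetric point spread functions when the whole blurred signal is observed. Let $p\in L^2(\mathbb R)$ be real and nonzero, with $|\hat p|$ nonincreasing on $(0,\infty)$. The right singular functions of $f\mapsto p*f$, from $L^2(I)$ to $L^2(\mathbb R)$, are the $v_k$ for the symbol $a=|\hat p|^2$.

The count can also be expressed through the size of the singular value, which is what TSVD and Tikhonov regularization act on.

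**Corollary 3.5.** *Let Assumption 2.1 hold and let $\xi>0$. If $\mu_k<a(\xi)/2$, then $v_k$ has at least $\lfloor2\xi/\pi\rfloor$ sign changes.*

*Proof.* Let $S_\xi$ be the operator (1) with kernel $\sin(\xi x)/(\pi x)$. Landau [9] proved that $S_\xi$ has at least $\lfloor2\xi/\pi\rfloor$ eigenvalues that are $\ge1/2$. Since $K\ge a(\xi)S_\xi$ by (2), the hypothesis forces $k-1\ge\lfloor2\xi/\pi\rfloor$. □

In other words, truncation below $a(\xi)/2$ discards only components that change sign at least as often as a sinusoid of frequency $\xi$, up to rounding.

## 4. Toeplitz matrices

We now turn to the discrete problem. Let $n\ge2$ and

$$A=(t_{j-l})_{j,l=1}^n,\qquad t_m=\frac1{2\pi}\int_{-\pi}^{\pi}a(\theta)e^{im\theta}\,d\theta.$$

**Assumption 4.1.** *The symbol $a$ is even, bounded and nonnegative. On $(0,\pi)$ it is nonincreasing and not constant. We put $a(\pi)=a(\pi-)$.*

Then $A$ is positive definite, so $Av_k=\sigma_kv_k$ with $\sigma_1\ge\dots\ge\sigma_n>0$. For a vector $v=(v(1),\dots,v(n))$, define

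$$V(\theta)=\sum_{j=1}^nv(j)e^{-ij\theta},\qquad Z_v(x)=\frac1\pi\int_0^\pi V(\theta)e^{ix\theta}\,d\theta.$$

The real part of $Z_v$ is the band-limited interpolant of $v$:

$$\operatorname{Re}Z_v(x)=\sum_{j=1}^nv(j)\,\frac{\sin\pi(x-j)}{\pi(x-j)}.$$

Fix a real eigenvector $v$ with eigenvalue $\sigma$, and put

$$b=a-\sigma,\qquad y_j=\frac1{2\pi}\int_{-\pi}^\pi b\,Ve^{ij\theta}\,d\theta\quad(j\in\mathbb Z).$$

The eigenvalue equation says that $y_1=\dots=y_n=0$. Hence $\int b|V|^2=0$, so $b$ takes both signs. Let $\theta_0\in(0,\pi)$ be the supremum of the set where $b>0$.

Integrating $b|V|^2e^{\pm i\theta}$, and using that $b|V|^2$ is even, we find

$$v(1)\,y_0=v(n)\,y_{n+1}=\frac1{2\pi}\int_{-\pi}^\pi b\,(\cos\theta-\cos\theta_0)\,|V|^2\,d\theta\equiv\rho>0. \tag{11}$$

In particular, $v(1)$ and $v(n)$ are nonzero, and $\sigma$ is simple, as in [16].

For $c>0$ let

$$r_c(\theta)=\tan(\theta/2)+c\cot(\theta/2),$$

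and call $c$ *admissible* if $b\,r_c$ is nonincreasing on $(0,\pi)$. The value $c=\tan^2(\theta_0/2)$ is always admissible. Indeed, the positive function $r_c$ then decreases on $(0,\theta_0)$, where $b\ge0$, and increases on $(\theta_0,\pi)$, where $b\le0$.

**Lemma 4.2.** *Let Assumption 4.1 hold. Then $Z_v$ has no zero in $[1,n]$. If some $c\le1$ is admissible, then also*

$$(1-s)Z_v(x)+sZ_v(x+1)\neq0,\qquad1\le x\le n-1,\quad0\le s\le1. \tag{12}$$

*Proof.* Suppose that the expression in (12) vanishes. For the first statement we take $s=0$, $x\in[1,n]$ and any admissible $c$. For the second we take $x\in[1,n-1]$ and an admissible $c\le1$. Put

$$P(\theta)=(1-s+se^{i\theta})V(\theta)=\sum_{j=0}^np_je^{-ij\theta},\qquad G(\theta)=-ie^{-ix\theta}\int_0^\theta P(\eta)e^{ix\eta}\,d\eta.$$

Here $p_0=s\,v(1)$ and $p_n=(1-s)v(n)$. We have

$$P=iG'-xG,\qquad G(-\theta)=\overline{G(\theta)},\qquad G(0)=G(\pm\pi)=0.$$

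The Fourier coefficients $g_j=\frac1{2\pi}\int_{-\pi}^\pi Ge^{ij\theta}d\theta$ are thus real and satisfy $(j-x)g_j=p_j$. It follows that $G=\sum_{j=0}^ng_j\zeta^j$ is a nonzero polynomial in $\zeta=e^{-i\theta}$ which vanishes at $\zeta=\pm1$. Therefore

$$W\equiv i\,r_c\,G=\left[\frac{1-\zeta}{1+\zeta}-c\,\frac{1+\zeta}{1-\zeta}\right]G=\sum_{j=0}^nw_j\zeta^j$$

is a real polynomial, with $w_0=(1-c)g_0$ and $w_n=-(1-c)g_n$.

We evaluate $\Lambda=\frac1{2\pi}\int_{-\pi}^\pi b\,P\,\overline W\,d\theta$ in two ways. First,

$$\Lambda=\sum_{j=0}^n\big[(1-s)y_j+s\,y_{j+1}\big]w_j=(1-s)y_0w_0+s\,y_{n+1}w_n.$$

If $s=0$, then $g_0=0$ and $\Lambda=0$. In the second case, $g_0=-p_0/x$ and $g_n=p_n/(n-x)$, so (11) gives

$$\Lambda=-(1-c)\,s(1-s)\,\rho\left[\frac1x+\frac1{n-x}\right]\le0.$$

On the other hand, $\operatorname{Re}(P\overline W)=\frac12r_c\,(|G|^2)'$. Hence

$$\Lambda=\frac1{2\pi}\int_0^\pi b\,r_c\,(|G|^2)'\,d\theta=\frac1{2\pi}\int_{(0,\pi)}|G|^2\,d(-b\,r_c).$$

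The boundary terms vanish because $|G|^2$ has at least double zeros at $0$ and $\pi$. The measure $d(-b\,r_c)$ is positive, and it has infinite mass in every left neighborhood of $\pi$. Since $G$ has only finitely many zeros, $\Lambda>0$. This is a contradiction in both cases. □

**Theorem 4.3.** *Let Assumption 4.1 hold, and let $1\le k\le n$. Then $\sigma_k$ is simple, $Z_{v_k}$ is zero-free on $[1,n]$, and on this interval*

$$\operatorname{osc}Z_{v_k}=k-1.$$

*Hence the band-limited interpolant of $v_k$ has at least $k-1$ sign changes in $[1,n]$, and $v_k(n+1-j)=(-1)^{k-1}v_k(j)$.*

*Proof.* Deform $a$ linearly to $1+\cos\theta$. By (11) and Lemma 4.2, the eigenvector can be chosen continuously and its oscillation number is constant. It therefore suffices to consider

$$v(j)=\sin j\omega,\qquad\omega=\frac{k\pi}{n+1}.$$

Let $E(u)=\frac1\pi\int_0^\pi e^{iu\theta}d\theta=(e^{i\pi u}-1)/(i\pi u)$. Evaluating the Fourier series of $e^{ix\theta}1_{(0,\pi)}(\theta)$ at $\theta=\pm\omega$ gives

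$$\sum_{j\in\mathbb Z}\sin(j\omega)\,E(x-j)=-ie^{i\omega x}.$$

The terms with $1\le j\le n$ add up to $Z_v(x)$, and those with $j=0$ and $j=n+1$ vanish. To bound the rest, note that for $x>0$,

$$F_x(\omega)\equiv\sum_{m=1}^\infty\frac{\sin m\omega}{m+x}=\int_0^1\frac{t^x\sin\omega}{1-2t\cos\omega+t^2}\,dt$$

lies strictly between $0$ and $F_0(\omega)=(\pi-\omega)/2$. The sum over $j<0$ thus has modulus at most

$$\frac{F_x(\omega)+F_x(\pi-\omega)}{\pi}<\frac12.$$

The same holds for $j>n+1$, with $n+1-x$ in place of $x$. So $|Z_v(x)+ie^{i\omega x}|<1$ on $[1,n]$, and the phase can be chosen with

$$|\varphi(x)-\omega x+\pi/2|<\pi/2.$$

This gives $|\varphi(1)|<\pi$ and $|\varphi(n)-(k-1)\pi|<\pi$. Since $v(1)>0$ and $(-1)^{k-1}v(n)>0$, both distances are in fact less than $\pi/2$. Hence $\operatorname{osc}Z_v=k-1$. The remaining statements follow as in Theorem 3.4. □

The interpolant could change sign twice between two grid points, so the entries need a separate argument.

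**Theorem 4.4.** *Let Assumption 4.1 hold. The entries of $v_k$ have at least $k-1$ sign changes whenever $\sigma_k\ge a(\pi/2)$. They do so for every $k$ if*

$$\frac{a(\theta)-a(\pi)}{\sin\theta}\quad\text{is nonincreasing on }[\pi/2,\pi). \tag{13}$$

*Condition (13) holds, in particular, if $a$ is convex on $[\pi/2,\pi]$.*

*Proof.* If $\sigma_k\ge a(\pi/2)$, then $\theta_0\le\pi/2$, so $c=\tan^2(\theta_0/2)\le1$ is admissible.

If $\sigma_k<a(\pi/2)$ and (13) holds, we take $c=1$, so that $r_c=2/\sin\theta$. On $(0,\pi/2]$ both $b$ and $r_c$ are positive and nonincreasing. On $[\pi/2,\pi)$,

$$\frac{b}{\sin\theta}=\frac{a(\theta)-a(\pi)}{\sin\theta}-\frac{\sigma_k-a(\pi)}{\sin\theta}$$

is nonincreasing, because $\sigma_k>a(\pi)$. Thus (12) holds in both cases.

By Theorem 4.3 we may choose the sign of $v_k$ and the phase so that

$$|\varphi(1)|<\pi/2,\qquad|\varphi(n)-(k-1)\pi|<\pi/2.$$

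By (12), the continuous function $\varphi(x+1)-\varphi(x)$ never equals $\pi$ on $[1,n-1]$.

Suppose that it is always less than $\pi$. For $m=0,\dots,k-1$, let $j_m$ be the first index with $\varphi(j_m)>m\pi-\pi/2$. Then also $\varphi(j_m)<m\pi+\pi/2$. So the $j_m$ increase strictly, and $v_k(j_m)$ has the sign $(-1)^m$.

Suppose instead that it is always greater than $\pi$. Comparing $\varphi(j)$ with $\varphi(1)$ and $\varphi(n)$ gives

$$(j-1)\pi-\frac\pi2<\varphi(j)<(k-1-n+j)\pi+\frac\pi2\le(j-1)\pi+\frac\pi2.$$

Then all $n$ entries alternate in sign.

Finally, if $a$ is convex on $[\pi/2,\pi]$, the function in (13) is the product of the nonnegative, nonincreasing functions $(a(\theta)-a(\pi))/(\pi-\theta)$ and $(\pi-\theta)/\sin\theta$. □

## 5. Examples

Unlike total positivity, Assumption 2.1 is preserved when kernels are added. It holds for the diffraction kernel $(\sin tx/tx)^2$, whose symbol is triangular, and for $|x|^{-\alpha}$ with $0<\alpha<1/2$. For the following family, the continuous and the discrete theorems both apply in full.

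**Corollary 5.1.** *Let $\kappa(x)=\int_0^\infty e^{-sx^2}\,dm(s)$ be integrable, where $m$ is a nonzero finite positive measure on $(0,\infty)$. Then the $k$-th singular function of (1) has at least $k-1$ sign changes. The same is true of the $k$-th singular vector of the matrix $\big(h\,\kappa(h(j-l))\big)_{j,l=1}^n$, for every $h>0$ and $n\ge2$.*

*Proof.* The transform of $\kappa$ is a mixture of Gaussians, so Theorem 3.4 applies. For a single Gaussian, put $q=e^{-sh^2}$. Jacobi's triple product gives

$$\sum_{j\in\mathbb Z}q^{j^2}e^{ij\theta}=\prod_{l\ge1}(1-q^{2l})\Big[(1-q^{2l-1})^2+2q^{2l-1}(1+\cos\theta)\Big].$$

After integration in $s$, the symbol of the matrix therefore has the form $\sum_{l\ge0}c_l(1+\cos\theta)^l$ with $c_l\ge0$. It is bounded, because $\sum_j\kappa(jh)<\infty$, and it satisfies Assumption 4.1. The function in (13) equals

$$\cot(\theta/2)\sum_{l\ge1}c_l(1+\cos\theta)^{l-1},$$

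which is nonincreasing. So Theorem 4.4 applies. □

This covers the Voigt profile and the kernels $(d^2+x^2)^{-\beta}$ with $\beta>1/2$, including the Lorentzian ($\beta=1$) and the gravity surveying kernel ($\beta=3/2$). For $0<d<2$ the latter kernels have $2\times2$ minors of both signs on $I$, since $(\log\kappa)''$ changes sign at $|x|=d$. The classical theory therefore does not apply to them.

Monotonicity cannot be dropped. For the symbol $1-\cos\theta$, the last singular vector has no sign change. For a periodic kernel $\sum_lc_l\cos\pi lx$, the constant function is a singular function, and its index can be made arbitrarily large by the choice of the $c_l>0$. Our theorems make no claim about symbols with side lobes, such as that of Phillips' example in [7].

Our last result shows that the number of sign changes can exceed the oscillation number, and that Theorem 4.4 needs a condition such as (13).

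**Proposition 5.2.**

1. *There is a kernel satisfying Assumption 2.1 for which $v_2$ has at least three sign changes.*
2. *There is an $8\times8$ matrix satisfying Assumption 4.1 for which the entries of $v_7$ have only four sign changes.*

*Proof.* For part 1 we work on $[-T,T]$ and rescale afterwards. Let $S_t$ have the kernel $\sin(tx)/(\pi x)$ on this interval, and let $\lambda_0>\lambda_1>\cdots$ be the eigenvalues of $S_T$. As $T\to\infty$, we have $(1-\lambda_4)/(1-\lambda_3)\to\infty$, and the first four normalized eigenfunctions converge in $L^2(\mathbb R)$, up to sign, to the first four Hermite functions [3,12].

Choose $M=M(T)$ with $M(1-\lambda_3)\to0$ and $M(1-\lambda_4)\to\infty$, and take $K=S_\varepsilon+MS_T$. By the parity statement of Theorem 3.4, $v_2$ maximizes

$$(S_\varepsilon f,f)-M\big((1-S_T)f,f\big) \tag{14}$$

among odd functions of unit norm. The first term lies in $[0,1]$. The second tends to zero on the span of the first four eigenfunctions, and it can stay bounded only if the distance to that span tends to zero.

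Hence, as $T\to\infty$, $v_2$ approaches the set of maximizers of $\frac1{2\pi}\int_{-\varepsilon}^{\varepsilon}|\hat f|^2$ on the unit circle of

$$\operatorname{span}\{xe^{-x^2/2},\ x^3e^{-x^2/2}\}.$$

As $\varepsilon\to0$, this form, multiplied by $3\pi\varepsilon^{-3}$, tends to $(\int xf)^2$. The limit vanishes at $(x^3-3x)e^{-x^2/2}$, and it is maximal in the orthogonal direction, which is

$$(2x^3-x)\,e^{-x^2/2}.$$

This function has three sign changes. Every continuous function sufficiently close to it in $L^2$ has at least three, so it suffices to take $\varepsilon$ small and then $T$ large.

For part 2, let $n=8$ and $a=1_{(0,\varepsilon)}+M\,1_{(0,\pi-\eta)}$ with $M=\eta^{-8}$. Write $V=\zeta\sum_{l=0}^7c_l(1+\zeta)^l$. The analog of the second term in (14) is

$$\frac M\pi\int_{\pi-\eta}^\pi|V|^2\,d\theta.$$

Rescaling the arc shows that, as $\eta\to0$, this is bounded above and below by constant multiples of $\sum_l\eta^{2l-7}c_l^2$.

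We let $\eta\to0$ and then $\varepsilon\to0$, and argue as before. Then $v_2$ approaches the maximizer of $|\sum_j j\,v(j)|$ among antisymmetric unit vectors for which $(1+\zeta)^4$ divides $V$. In this two-dimensional space, the functional vanishes at $(1,1,-3,-3,3,3,-1,-1)$. The orthogonal direction is

$$(7,\,17,\,9,\,-1,\,1,\,-9,\,-17,\,-7).$$

Now replace $a(\theta)$ by $M+1-a(\pi-\theta)$, which also satisfies Assumption 4.1. This reverses the order of the eigenvalues and changes the sign of every second entry of each eigenvector. The seventh singular vector of the new matrix is thus close to a multiple of

$$(7,\,-17,\,9,\,1,\,1,\,9,\,-17,\,7),$$

and it has four sign changes. □

In the last example the oscillation number is still six, by Theorem 4.3. The two missing sign changes occur between the grid points $4$ and $5$.
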